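\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym,fullpage}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\height}{\operatorname{height}}
\newcommand{\dep}{\operatorname{depth}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\Box$\medskip}

\title{Cost-oblivious Irregular Gather without Replication:\\
Linear Time Takes $\log_2 p+\log_2\log_2 p\pm O(1)$ Start-ups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the irregular gather problem, $p$ processors contribute blocks of
sizes $m_i$, of total size $M$, to a root $r$. In the one-ported,
linear cost model with start-up latency $\alpha$ and cost per unit
$\beta$, Tr\"aff's fully distributed algorithm takes time
$3\ceiling{\log_2 p}\alpha+\beta\sum_{i\neq r}m_i$ when it may choose
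the root. We give an ordered tree algorithm with the same second term,
control information of constant size per message, and only
$\ceiling{\log_2 p}+\ceiling{\log_2\ceiling{\log_2 p}}+4$ start-ups.
We then show that this number is optimal up to an additive constant
among algorithms that, like these two, are oblivious to $\alpha$ and
$\beta$, use blocking communication with named partners, and do not
replicate data. If blocks are not split, any such algorithm with fewer
than $\log_2 p+\log_2\log_2 p-11$ start-ups has worst-case
transmission time $\Omega(\beta M\log p/\log\log p)$, which is hardly
better than a fixed binomial tree. The lower bound allows
randomization, communication patterns other than trees, and a root
that knows all block sizes, as in \texttt{MPI\_Gatherv}. For
arbitrarily divisible blocks, we show that in the same class of
algorithms the least number of start-ups for transmission time
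$c\beta M$, $4\leq c\leq\log_2 p$, is
$\log_2 p+\log_2\log_2 p-\log_2 c\pm O(1)$.
\end{abstract}

\section{Introduction}

A gather operation collects one data block from each of $p$ processors
at a root processor. When all blocks have the same size, a binomial
tree needs $\ceiling{\log p}$ communication start-ups and a
transmission time linear in the total amount of data (all logarithms
are to base 2). In the \emph{irregular} problem the sizes differ, and a
processor need not know any size but its own. A fixed binomial tree
may then forward one large block $\log p$ times. A tree that adapts to
the sizes avoids this, but the processors must first communicate to
find their partners. This paper determines how many extra start-ups
that costs.

The irregular operation is part of MPI as \texttt{MPI\_Gatherv}.
Chan et al.~\cite{Chan} survey algorithms for the regular operation.
Tr\"aff~\cite{Traff04} built trees for the irregular one from the size
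information that MPI provides at the root. The work closest to ours is
his fully distributed algorithm~\cite{Traff17}, which has linear
transmission time and at most $3\ceiling{\log p}$ start-ups. He later
studied the offline construction of optimal trees, where the cost of
making the tree known is not counted~\cite{Traff19}. Recent work of
Yang~\cite{Yang} characterizes the optimal bandwidth of collective
operations on general networks, with start-up costs set to zero.
Trade-offs between start-ups and transmission time are well known for
regular operations such as reduction~\cite{vdG} and
all-to-all~\cite{Bruck}. For irregular gather, we know of no earlier
distributed algorithm that attains the transmission time
of~\cite{Traff17} with $(1+o(1))\log p$ start-ups, and of no lower
bound above $\ceiling{\log p}$. Our answer has the same form as the
monotone circuit depth of AND-OR paths~\cite{CW,Grinchuk}, but we do
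not use those results.

Our model follows~\cite{Traff17}. The network is fully connected and
one-ported, with processors $0,\ldots,p-1$. We assume $p\geq 3$ and put
$d=\ceiling{\log p}$. Processor $i$ has a block of size $m_i\geq 0$,
and $M=\sum_i m_i$. Each processor executes a sequence of blocking
\emph{operations}, for each of which it names a partner. An operation
takes place once two processors have named each other. Both may then
send a message. The \emph{size} $m$ of the operation is the larger of
the two amounts of block data sent, and its duration is
$\alpha+\beta m$. As in~\cite{Traff17}, a constant number of control
words per message is charged to $\alpha$. Block data are moved and not
replicated, so a sender gives up what it sends. Algorithms are
\emph{cost-oblivious}: the actions of a processor depend on its
initial information and on the control information it has received,
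but not on $\alpha$, $\beta$, elapsed time, or the contents of blocks.

A \emph{chain} is a sequence of operations in which each operation
precedes the next at a processor common to both. The number of
\emph{start-ups} $S$ of an execution is the greatest length of a
chain, and its \emph{volume} $V$ is the greatest total size of a
chain. We call $\beta V$ the transmission time. The running time lies
between $\max(\alpha S,\beta V)$ and $\alpha S+\beta V$. A time bound
$L\alpha+\beta B$ therefore holds for all $\alpha,\beta>0$ if and only
if $S\leq L$ and $V\leq B$.

We first give an algorithm with $d+\ceiling{\log d}+4$ start-ups and
volume at most $\sum_{i\neq r}m_i$, for a root $r$ that it chooses
(Theorem~\ref{thm:upper}). It uses a tree, does not split blocks, and
keeps them in processor order. An externally given root incurs a
penalty of the same form as in~\cite{Traff17}. Our main result is that
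the term $\log\log p$ is necessary in this model. With unsplit blocks
and fewer than $\log p+\log\log p-11$ start-ups, the worst-case volume
is $\Omega(M\log p/\log\log p)$ (Theorem~\ref{thm:lower}). Thus a
constant number of start-ups separates linear volume from nearly the
volume of a fixed binomial tree. The bound holds even if control
information is free and one fixed processor knows all block sizes.
For arbitrarily divisible blocks the jump becomes a gradual trade-off,
which we also determine up to a constant number of start-ups
(Theorem~\ref{thm:split}). Linear volume still requires
$\log p+\log\log p-O(1)$ of them.

\section{Problem and algorithm}

A \emph{skeleton} is an ordered binary tree in which every inner node
has two children and whose leaves, from left to right, are the $p$
processors. We name nodes by binary strings, so that the children of
$v$ are $v0$ and $v1$. A skeleton has \emph{run length} at most $s$ if
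no name contains more than $s$ equal symbols in a row. For $p=2^d$,
the ordered hypercubes of~\cite{Traff17} form the complete binary
tree, which has run length $d$. One extra level makes the runs much
shorter.

\begin{lemma}
\label{lem:skeleton}
There is a skeleton of height at most $d+1$ and run length at most
$s=\ceiling{\log d}+1$.
\end{lemma}

\begin{proof}
Call a string admissible if it has length at most $d$ and does not
contain $s$ equal symbols in a row. Consider a random string of length
$j$, $s\leq j\leq d$. If it is not admissible, then $s$ equal symbols
start either at the first position, or at one of $j-s$ later positions
directly after a different symbol. Since $s\geq 2$, this has
probability at most $2^{1-s}+(j-s)2^{-s}\leq d2^{-s}\leq 1/2$.
Shorter strings are all admissible. Hence there are at least
$1+\sum_{j=1}^d2^{j-1}=2^d$ admissible strings.

Take the $p-1$ shortest of them, with ties broken lexicographically,
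as the inner nodes. This set is closed under prefixes, so it defines a
tree with $p$ leaves. Every leaf extends an admissible string by one
symbol, which gives both bounds.
\end{proof}

The skeleton depends only on $p$ and can be computed once, without
communication. The next definitions are those of
Tr\"aff~\cite{Traff17}, applied to an arbitrary skeleton. The
\emph{fixed root} $f_v$ of a node $v$ is its last leaf. Let $M_v$ be
the total size of the blocks below $v$. These blocks are collected at
a \emph{gather root} $r_v$, and we put $G_v=M_v-m_{r_v}$. A leaf is its
own gather root. At an inner node $v$, the gather root of the child
with the smaller value of $G$ sends its data to the gather root of the
other child, which becomes $r_v$. In case of a tie, the left child
sends.

Call $(r_v,m_{r_v},M_v)$ the \emph{record} of $v$. The \emph{plan} of
an inner node is the pair of records of its children. It determines
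the record of the node, and the sender, receiver and size of the
transfer. Each inner node $v$ corresponds to one \emph{boundary}
between neighboring processors, namely that between $f_{v0}$ and
$f_{v0}+1$. We give the plan of $v$ to these two processors only. It
then travels to the gather roots together with the data.

\begin{lemma}
\label{lem:schedule}
On a skeleton of height at most $H$ and run length at most $s$, the
gather tree can be constructed and the data gathered with at most
$L=H+s+2$ start-ups in total. Each message carries at most two
records, and each processor completes all its control operations
before its first data operation.
\end{lemma}

\begin{proof}
For each inner node $v$ we schedule the following operations, of which
the first two are control operations.
\begin{enumerate}
\item In round $\height(v)$, the fixed roots $f_{v0}$ and $f_{v1}$
  exchange the records of $v0$ and $v1$.
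\item In round $\height(v)+1$, unless $v1$ is a leaf, $f_{v0}$ sends
  the plan of $v$ to $f_{v0}+1$.
\item In round $L-\dep(v)$, the data transfer between $r_{v0}$ and
  $r_{v1}$ takes place. The sender attaches the plan for the outer
  boundary of its segment, if there is such a boundary.
\end{enumerate}

We first check that no processor has two operations in one round. Let
$i<p-1$, and let $v$ correspond to the boundary between $i$ and $i+1$.
The exchanges of $i$ belong to distinct ancestors of $i$ up to $v$.
They lie in distinct rounds up to $\height(v)$, and any send of type~2
follows them. If $i$ receives a message of type~2, for a node $v'$,
then $i$ is the first leaf of the inner node $v'1$. In that case $v$
is the parent of $i$ and a proper descendant of $v'$, so this
reception comes later still. Processor $p-1$ has no control operations
except its exchanges.

The processors in the control operations of a node $v$ have names of
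the form $v01^a$, $v1^a$ or $v10^a$ with $a\leq s$. Their data
operations belong to nodes of depth at most $\dep(v)+s$, and so take
place no earlier than round
\[
L-\dep(v)-s=H-\dep(v)+2>\height(v)+1 .
\]
Thus control precedes data at every processor. The data operations of
a processor belong to distinct ancestors, and so lie in distinct
rounds.

Next we check that the required information is available. The partners
for the control operations depend only on $p$. Since $f_v=f_{v1}$,
induction shows that $f_v$ knows the record of $v$ after round
$\height(v)$. After its control operations, every processor therefore
knows the plans for the boundaries on either side of it. The data
operations maintain the invariant that $r_v$, once it has the segment
of $v$, knows the plans for the boundaries of this segment. Indeed,
$r_{v0}$ and $r_{v1}$ both know the plan for their common boundary,
which is the plan of $v$. So they can name each other, and the
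receiver obtains the missing outer plan with the data.

Let every processor execute its operations in the scheduled order. The
round numbers increase along every chain. Hence there is no deadlock,
and no chain is longer than $L$.
\end{proof}

The two lemmas, with the volume analysis of~\cite{Traff17}, give the
upper bound.

\begin{theorem}
\label{thm:upper}
The irregular gather problem can be solved by a fully distributed,
cost-oblivious, ordered tree algorithm in time at most
\[
(d+\ceiling{\log d}+4)\,\alpha+\beta\sum_{i\neq r}m_i ,
\qquad d=\ceiling{\log p},
\]
for a root $r$ chosen by the algorithm. For an externally given root
$r$, there is an additive penalty of at most
$\beta\max_j(G_{v_j}-\sum_{l<j}M_{v_l})\leq\beta\sum_{i\neq r}m_i$,
where $v_0,v_1,\ldots$ are the siblings of the nodes on the skeleton
path from $r$ upwards.
\end{theorem}

\begin{proof}
The number of start-ups follows from Lemmas~\ref{lem:skeleton}
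and~\ref{lem:schedule}. In a chain, a data operation can be followed
only by data operations at ancestors of its node. Let $B_v$ be the
greatest total size of a chain whose data operations all belong to the
subtree of $v$. If the child $v'$ sends and the child $v''$ receives,
then $B_v\leq\max(B_{v'},B_{v''})+M_{v'}$. By induction,
$B_v\leq G_{v''}+M_{v'}=G_v$, which proves the first claim.

For a given root $r$, let a child that contains $r$ always be the
receiver. We still have $B_{v_j}\leq G_{v_j}$. Unrolling the
recurrence along the path from $r$ bounds the volume by
$\max_j(G_{v_j}+\sum_{l\geq j}M_{v_l})$, and
$\sum_lM_{v_l}=\sum_{i\neq r}m_i$.
\end{proof}

For $p=6400$, the largest processor count in the experiments
of~\cite{Traff17}, the bound on the start-ups drops from 39 to 21. If
control words are charged at cost $\beta$, they add at most six units
per start-up.

\section{A lower bound on the number of start-ups}
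\label{sec:lower}

For an integer $T$ and $c\geq 1$, a \emph{$(T,c)$-algorithm} is a
gather algorithm in our model that on every input uses at most $T$
start-ups and has expected volume at most $cM$. It may use shared
random bits, with the bound $T$ holding for every outcome. It may
choose the root, reorder blocks, and send unlimited control
information for free. One fixed processor $r^*$ may know all block
sizes, while the others know only their own. Blocks may be split
unless we say otherwise. Fix such an algorithm, and put
\[
\rho=2^{T+1}/p,\qquad n=\floor{d/2}\geq(\log p)/3 .
\]
An \emph{input} is a vector of positive block sizes. Up to and
including Lemma~\ref{lem:exposed}, the random bits are fixed.

The idea of the proof is as follows. When $\rho$ is small, the number
of processors that hold data must nearly halve in almost every round.
A block that is much larger than the rest can move only rarely, so it
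disturbs this halving, or else partners must have overlapping
knowledge in advance. With large blocks at all densities $2^{-t}$,
each density contributes $\Omega(p)$ on average to a total that cannot
exceed $O(\rho p)$.

We run the algorithm in rounds. In each round, every processor names
the partner of its pending operation, or itself if it has terminated.
Two processors that name each other are \emph{paired} and perform
their operation. The round of an operation is then the length of a
longest chain ending in it, so this \emph{full execution} ends within
$T$ rounds. \emph{Time} $t$ is the moment after round $t$. A
\emph{holder} is a processor that has some block data. The
\emph{truncated execution} is defined in the same way, except that
$r^*$ always names itself.

\begin{lemma}
\label{lem:truncate}
We have $T\geq d$. The volume of the truncated execution is at most
that of the full execution, and at each time $t\leq n$ it has at most
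$\rho p2^{-t}$ holders.
\end{lemma}

\begin{proof}
A round at most halves the number of holders, and the full execution
has one holder at time $T$. So it has at most $2^{T-t}$ holders at
time $t$, and $t=0$ gives $T\geq d$.

Call $r^*$ affected from the start, and call a processor affected once
it has been paired with an affected one in the full execution. At most
$2^t$ processors are affected at time $t$. By induction on $t$,
unaffected processors have the same history in both executions, and in
the truncated execution every affected $u\neq r^*$ waits forever at
the operation that would affect it. To see the latter, note that the
partner of $u$ in that operation is $r^*$, or is itself waiting for a
processor that was affected earlier than $u$. In particular, no
affected processor names an unaffected one in the truncated execution,
so no new pairs arise. The truncated execution thus consists of
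operations of the full one, and has at most
$2^{T-t}+2^t\leq 2^{T+1-t}$ holders at time $t\leq n$.
\end{proof}

From now on, all executions are truncated. For an input $x$, define
the \emph{knowledge sets} by
\[
K_x(u,0)=\{u\},\qquad K_x(u,t+1)=K_x(u,t)\cup K_x(u',t),
\]
where $u'$ is the processor named by $u$ in round $t+1$, whether or
not the two are paired. Tracking such sets is standard in lower bounds
for parallel computation; compare~\cite{CDR}. Clearly
$|K_x(u,t)|\leq 2^t$, and $i\in K_x(u,t)$ whenever $u$ has part of
block $i$ at time $t$.

\begin{lemma}
\label{lem:local}
If $y$ agrees with $x$ on $K_x(u,t)$, then $K_y(u,t)=K_x(u,t)$, and
$u$ has the same history up to time $t$ on both inputs.
\end{lemma}

\begin{proof}
This is clear for $t=0$, since $r^*$ never uses its extra information.
For the step to $t+1$, apply the claim to $u$ and $u'$ at time $t$. On
both inputs $u$ names $u'$, and $u'$ acts in the same way. So round
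$t+1$ has the same outcome at $u$.
\end{proof}

A \emph{merge} at time $t$ consists of two holders that are paired in
round $t+1$ and of which only one is a holder afterwards. A holder at
time $t$ that is in no merge is \emph{stalled}. Let $h_t$ be the
number of holders and $w_t$ the number of stalled holders at time $t$.
The \emph{overlap} of a merge $\{u,u'\}$ is $|K(u,t)\cap K(u',t)|$,
and $o_t$ is the sum of the overlaps of all merges at time $t$. By
Lemma~\ref{lem:local}, changing the input outside $K(u,t+1)$ does not
change whether $u$ is stalled at time $t$, nor its merge and the
overlap of that merge.

Let $U$ be a set of processors that is closed under the pairing of
round $t+1$. Suppose it contains $h$ holders at time $t$, of which $w$
are stalled, and $h'$ holders at time $t+1$. Then
\begin{equation}
\label{eq:count}
h+w\leq 2h'\leq h+3w .
\end{equation}
Indeed, the merges leave $(h-w)/2$ holders, and the stalled holders
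give rise to between $w$ and $2w$ holders.

\begin{lemma}
\label{lem:budget}
On every input, $\sum_{t<n}2^tw_t\leq\rho p$ and
$\sum_{t<n}o_t\leq 3\rho p$.
\end{lemma}

\begin{proof}
By~(\ref{eq:count}), $2^tw_t\leq 2^{t+1}h_{t+1}-2^th_t$. Summing gives
the first claim, since $2^nh_n\leq\rho p$.

Let $\kappa_t$ be the sum of $|K(u,t)|$ over the holders at time $t$.
Then $\kappa_0=p\leq\kappa_n$, since every block is held somewhere. A
merge decreases the sum by its overlap. A stalled holder $u$ accounts
for at most two holders at time $t+1$, each with a knowledge set of
size at most $|K(u,t)|+2^t$. It therefore increases the sum by at most
$3\cdot 2^t$. Thus $\kappa_{t+1}\leq\kappa_t-o_t+3\cdot 2^tw_t$, and
the second claim follows from the first.
\end{proof}

We now compare two inputs $x$ and $y$ that differ only in the size of
block $i$. Call $u$ \emph{informed} at time $t$ if $i\in K(u,t)$. By
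Lemma~\ref{lem:local}, the same processors are informed on both
inputs, and the others have the same history on both. Let $o^i_t$
count the merges at time $t$ of two informed holders. Let $w^i_t$
count the holders that are stalled at time $t$ and informed at time
$t+1$.

Let $N_t(x)$ be the set of processors named in round $t+1$, on input
$x$, by the holders at time $t$. We say that block $i$ is
\emph{exposed} at time $t$ if, on input $y$, some part of it is then
at a processor outside $N_t(x)$. The next lemma charges an exposed
block to the quantities bounded in Lemma~\ref{lem:budget}.

\begin{lemma}
\label{lem:exposed}
If block $i$ is exposed at time $t$, then
\[
1\leq 2o^i_t(x)+w^i_t(x)+3\sum_{\tau\leq t}2^{\tau-t}w^i_\tau(y).
\]
\end{lemma}

\begin{proof}
Let $I_\tau$ be the number of informed holders at time $\tau$. Let
$A_\tau$ be the number of holders at time $\tau$ that are uninformed
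then and informed at time $\tau+1$. The number $A_\tau$ is the same on
$x$ and $y$. The set of processors informed at time $\tau+1$ is closed
under the pairing of round $\tau+1$, so~(\ref{eq:count}) gives
\[
2I_{\tau+1}(y)\leq I_\tau(y)+A_\tau+3w^i_\tau(y),\qquad
2I_{\tau+1}(x)\geq I_\tau(x)+A_\tau .
\]
Since $I_0(x)=I_0(y)=1$, it follows that
\begin{equation}
\label{eq:diff}
I_t(y)-I_t(x)\leq 3\sum_{\tau<t}2^{\tau-t}w^i_\tau(y).
\end{equation}

On input $x$, an informed holder at time $t$ is stalled, or merges
with another informed holder, or merges with a holder counted by
$A_t$. Hence
\begin{equation}
\label{eq:x}
I_t(x)\leq w^i_t(x)+2o^i_t(x)+A_t .
\end{equation}

On input $y$, at least $A_t-w^i_t(y)$ of the holders counted by $A_t$
are in merges. Their partners are distinct informed holders. These
partners lie in $N_t(x)$, because an uninformed holder names the same
processor on both inputs. As block $i$ is exposed, there is a further
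informed holder outside $N_t(x)$. Hence
$I_t(y)\geq A_t-w^i_t(y)+1$. Together with~(\ref{eq:diff})
and~(\ref{eq:x}), this proves the claim.
\end{proof}

We next define the hard inputs. Let $1=b_{-1}<b_0<\cdots<b_{n-1}$ be
block sizes, to be chosen in Lemma~\ref{lem:sizes}. For each processor
and each $t$, $0\leq t<n$, independently give the processor the
\emph{mark} $t$ with probability $2^{-t-3}$. For $0\leq t\leq n$, the
input $x^t$ gives a processor size $b_j$ if $j$ is its largest mark
below $t$, and size 1 if it has no such mark. Let $x^t[i,b]$ be $x^t$
with the size of block $i$ replaced by $b$.

Condition on the random bits and on all marks below $t$, and let $K$
be a set of at most $2^{t+1}$ processors. A union bound gives
\begin{align}
\Pr[\text{there is no mark $\geq t$ on $K$}]&\geq 1/2,
\label{eq:none}\\
\Pr[\text{the only mark $\geq t$ on $K$ is a mark $t$ on $i$}]
&\geq 2^{-t-4}\qquad(i\in K).
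\label{eq:one}
\end{align}

Let $\pi_t(b)$ be the probability that block $i$ is \emph{not} exposed
at time $t$ for the inputs $x=x^t$ and $y=x^t[i,b]$. The probability
is over the marks, the random bits, and an independent, uniformly
chosen $i$. The function $\pi_t$ depends on $b_0,\ldots,b_{t-1}$ but
not on the later sizes.

\begin{lemma}
\label{lem:rare}
For every choice of the sizes, $\sum_{t<n}(1-\pi_t(b_t))\leq 64\rho$.
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:exposed} over $i$ and $t$. Since $\sum_io^i_t=o_t$
and $\sum_iw^i_t\leq 2^{t+1}w_t$, we obtain
\[
p\sum_{t<n}(1-\pi_t(b_t))\leq
2\sum_{t<n}\E\,o_t(x^t)+2\sum_{t<n}2^t\,\E\,w_t(x^t)+3W,
\]
where
\[
W=\sum_{t<n}\sum_i\sum_{\tau\leq t}2^{\tau-t}\,\E\,w^i_\tau(x^t[i,b_t]).
\]
We bound all three terms by means of the single random input $x^n$.
By~(\ref{eq:none}) and Lemma~\ref{lem:local}, a stalled holder or a
merge at time $t$ on $x^t$ also occurs on $x^n$, with the same
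overlap, with probability at least $1/2$. So
$\E\,o_t(x^t)\leq 2\E\,o_t(x^n)$ and $\E\,w_t(x^t)\leq 2\E\,w_t(x^n)$.
By Lemma~\ref{lem:budget}, the first two terms are at most $12\rho p$
and $4\rho p$.

Now let $u$ be a holder counted by $w^i_\tau(x^t[i,b_t])$ with
$\tau\leq t$, and let $K\ni i$ be its knowledge set at time $\tau+1$.
If the event in~(\ref{eq:one}) occurs, then $x^n$ agrees with
$x^t[i,b_t]$ on $K$. In that case $u$ is stalled at time $\tau$ on
$x^n$, and $K_{x^n}(u,\tau+1)=K$. For given marks, each pair
$(u,\tau)$ arises in this way from at most one pair $(t,i)$, because
$t$ is the largest mark on $K_{x^n}(u,\tau+1)$ and $i$ is the only
processor there that has it. Therefore
$W/16\leq\sum_{\tau<n}2^\tau\E\,w_\tau(x^n)\leq\rho p$, and the third
term is at most $48\rho p$.
\end{proof}

So far we have used only the bound on the start-ups. The bound on the
volume implies that a dominant block is usually exposed. Put
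$k=\ceiling{\log\rho}+3$ and
\[
\Lambda=\begin{cases}
5ck&\text{if the algorithm never splits a block,}\\
130c\rho&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:often}
Let $0\leq e<n$, $b\geq pb_{e-1}$ and $J\subseteq\{0,\ldots,e\}$. Then
$\sum_{t\in J}\pi_t(b)\leq|J|/8+\Lambda$.
\end{lemma}

\begin{proof}
Let $\varphi_\tau$ be the sum of $\theta^2$ over the messages of round
$\tau$, where $\theta$ is the fraction of block $i$ that the message
carries. Consider the input $z=x^e[i,b]$, whose total size is at most
$2b$. The operations that move any one point of block $i$ form a
chain. A message with fraction $\theta$ carries a uniformly random
point with probability $\theta$, and its size is at least $\theta b$.
So the volume is at least $b\sum_\tau\varphi_\tau(z)$. With
$\psi_\tau=2\E\,\varphi_\tau(z)$, we get
\[
\sum_\tau\psi_\tau\leq 4c,\qquad
\E\,\varphi_\tau(x^t[i,b])\leq\psi_\tau\quad(1\leq\tau\leq t\leq e).
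\]
The second inequality holds because each message of round $\tau$ on
$x^t[i,b]$ also occurs on $z$ with probability at least $1/2$,
by~(\ref{eq:none}) applied to the knowledge set of its receiver.

Fix $t\in J$. For $0\leq j\leq t$, let $\nu_j$ be the number of
processors in $N_t(x^t)$ that are informed at time $t-j$. The
execution on $x^t$ is independent of $i$, and
$|N_t(x^t)|\leq\rho p2^{-t}$. Hence
\[
\E\,\nu_j\leq\rho p2^{-t}\cdot 2^{t-j}/p=\rho 2^{-j}.
\]

Suppose first that blocks are not split, and let $t\geq k$. If block
$i$ is not exposed at time $t$, then either it moved in one of the
rounds $t-k+1,\ldots,t$, or it was already in $N_t(x^t)$ at time
$t-k$. In the second case $\nu_k\geq 1$. Thus
$\pi_t(b)\leq 1/8+\sum_{j<k}\psi_{t-j}$. Using $\pi_t(b)\leq 1$ for
$t<k$, the sum over $J$ is at most $|J|/8+4ck+k\leq|J|/8+5ck$.

Now allow splitting. If block $i$ is not exposed at time $t$, then
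either $i\in N_t(x^t)$, so that $\nu_t=1$, or the fractions of block
$i$ received by processors of $N_t(x^t)$ in rounds $1,\ldots,t$ sum to
at least 1. At most $\nu_j$ nonzero such fractions are received in
round $t-j$. Each satisfies $\theta\leq a_j+\theta^2/(4a_j)$, where we
choose $a_j=2^{j/2}/(32\rho)$. In either case,
\[
1\leq\nu_t+\sum_{j<t}\Bigl(a_j\nu_j+
\frac{\varphi_{t-j}(x^t[i,b])}{4a_j}\Bigr).
\]
Taking expectations and using $\sum_{j\geq 0}2^{-j/2}<4$ gives
\[
\pi_t(b)\leq\rho 2^{-t}+\frac18+8\rho\sum_{j<t}2^{-j/2}\psi_{t-j}.
\]
The sum over $J$ is at most $|J|/8+2\rho+128c\rho\leq|J|/8+130c\rho$.
\end{proof}

Lemma~\ref{lem:often} concerns one size $b$ at many times, whereas
Lemma~\ref{lem:rare} tests the size $b_t$ at time $t$. An algorithm
that could read $t$ from $b_t$ might save the few moves of the block
for the right moment. We prevent this by random gaps of geometrically
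decreasing range. Similar gap distributions are used to hide numerical
information from online algorithms~\cite{GST}.

\begin{lemma}
\label{lem:sizes}
If $4\Lambda\leq n$, then the sizes can be chosen such that
$\sum_{t<n}(1-\pi_t(b_t))\geq n/4$.
\end{lemma}

\begin{proof}
Let $\ell=\ceiling{4\Lambda}\leq n$. Divide $0,\ldots,n-1$ into
$\floor{n/\ell}$ intervals of length $\ell$ and a remainder. The
intervals cover at least $n/2$ indices. For $t$ in an interval $J$
with last index $e$, choose $g_t$ independently and uniformly from
$\{1,\ldots,9^{e-t}\}$. In the remainder, let $g_t=1$. Put
$b_t=p^{g_0+\cdots+g_t}$.

Fix $t\in J$ and condition on all $g_j$ with $j\neq t$. This fixes the
function $\pi_t$. The exponents of $b_t$ and $b_e$ are uniform on two
ranges of $9^{e-t}$ consecutive integers, which are shifted against
each other by $\sum_{t<j\leq e}g_j<9^{e-t}/8$. Since
$0\leq\pi_t\leq 1$, it follows that
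$\E\,\pi_t(b_t)\leq\E\,\pi_t(b_e)+1/8$.

We always have $b_e\geq pb_{e-1}$, so Lemma~\ref{lem:often} applies
with $b=b_e$ and gives
\[
\E\sum_{t\in J}\pi_t(b_t)\leq\ell/8+\ell/8+\Lambda\leq\ell/2 .
\]
Summing over the intervals shows that the claim holds in expectation,
and hence for some choice of the gaps.
\end{proof}

By Lemmas~\ref{lem:rare} and~\ref{lem:sizes}, every $(T,c)$-algorithm
satisfies
\begin{equation}
\label{eq:either}
\rho\geq n/256\qquad\text{or}\qquad 4\Lambda>n .
\end{equation}
This yields the main result.

\begin{theorem}
\label{thm:lower}
Every $(T,c)$-algorithm that does not split blocks satisfies
\[
T\geq\log p+\log\log p-11\qquad\text{or}\qquad
c>\frac{\log p}{60\log\log p}.
\]
In particular, the number of start-ups in Theorem~\ref{thm:upper} is
optimal up to an additive constant among such algorithms with volume
$O(M)$.
\end{theorem}

\begin{proof}
If the first inequality fails, then $\rho<2^{-10}\log p<n/256$ and
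$k<\log\rho+4<\log\log p$. By~(\ref{eq:either}),
$20ck>n\geq(\log p)/3$, which gives the second inequality.
\end{proof}

The theorem is asymptotic. With these constants, which we have not
optimized, it improves on $\ceiling{\log p}$ only for processor counts
far beyond practical ones. The hard inputs are also very irregular.
Their sizes are at most $p^{n9^\ell}$, which is quasi-polynomial in $p$
for unsplit blocks and constant $c$, and $2^{p^{O(1)}}$ in general.

\section{A trade-off for divisible blocks}

If blocks can be cut into arbitrary fractions, a large block can be
spread over several fixed trees. We use the hybrid of recursive
halving and spanning trees that van de Geijn~\cite{vdG} gave for
reduction, with concatenation in place of the reduction operator. Its
communication pattern ignores the block sizes. The results of
Section~\ref{sec:lower} show that adapting to the sizes would save
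only a constant number of start-ups.

\begin{lemma}
\label{lem:hybrid}
For every integer $q$, $0\leq q\leq\floor{\log p}$, arbitrarily
divisible blocks can be gathered at any given root with $d+q$
start-ups and volume at most $(3+d/2^q)M$.
\end{lemma}

\begin{proof}
Let $d'=\floor{\log p}$. Choose $2^{d'}$ processors including the
root, and arrange them in groups of $2^q$. If $d'<d$, the other
processors send their blocks to distinct chosen ones in one round, of
volume at most $M$. Cut every block into $2^q$ equal pieces.

In $q$ rounds of recursive halving, the $a$th processor of each group
obtains the $a$th piece of every block of that group. In the $j$th of
these rounds, a message contains at most a fraction $2^{-j}$ of each
block, so their volume is at most $M$. Next, for all $a$ in parallel,
a binomial tree on the $a$th processors gathers the $a$th pieces in
the group of the root. This takes $d'-q$ rounds, each of volume at
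most $M/2^q$. Finally, a binomial tree within this group takes $q$
rounds and volume $\sum_{j<q}2^{j-q}M\leq M$.
\end{proof}

\begin{theorem}
\label{thm:split}
Every $(T,c)$-algorithm satisfies $T\geq\log p+\log\log p-\log c-12$.
If blocks are arbitrarily divisible and $4\leq c\leq\log p$, there is
a deterministic $(T,c)$-algorithm for any given root with
$T\leq\log p+\log\log p-\log c+5$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:often} with $\Lambda=130c\rho$ applies to
every algorithm, whether or not it splits blocks. Both alternatives
in~(\ref{eq:either}) then imply $c\rho\geq n/520$. Hence
$2^T\geq p\log p/(3120c)$, which gives the lower bound.

For the upper bound, use Lemma~\ref{lem:hybrid} with
$q=\ceiling{\log(4d/c)}\leq\ceiling{\log d}\leq d-1$. The volume is at
most $(3+c/4)M\leq cM$. The number of start-ups is less than
$\log p+\log d-\log c+4$, and $\log d\leq\log\log p+1$.
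\end{proof}

\section{Conclusion}

The $3\ceiling{\log p}$ start-ups of Tr\"aff's gather algorithm can be
reduced to $\log p+\log\log p+O(1)$, with the same volume bound and
with ordered segments and small control messages. For cost-oblivious
algorithms with named partners and no replication, linear volume
permits no further reduction beyond an additive constant. This remains
true with randomization, with split blocks, and with a root that knows
all sizes.

The lower bound does not cover algorithms that replicate data or
receive from an unspecified source. Nor does it cover algorithms that
know $\alpha/\beta$ and spend extra start-ups only on inputs whose
transmission time hides them. We do not know whether any of these can
attain time $(\log p+O(1))\alpha+\beta\sum_{i\neq r}m_i$. We have also
not treated scatter, since a protocol in which size information
travels with the data cannot simply be reversed. The algorithm of
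Theorem~\ref{thm:upper} has not been implemented, and its performance
in an MPI library remains to be measured.

\end{document}
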